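# A Short Regret Analysis for Online Learning without Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The FreeRexMomentum algorithm of Cutkosky and Boahen has regret $\tilde O(\sqrt T)$ against an adversary and polylogarithmic regret on many stochastic problems, with no parameters to tune. We give a self-contained proof of its main regret bound from two short lemmas. The algorithm is unchanged, the constants are smaller, one term disappears, and the stochastic rate improves from $O(\log^4 T)$ to $O(\log^3 T)$. One quantity in the original statement must be replaced by its running maximum, and we show that the statement is false without this correction.

## 1 Simplifying the Analysis of a Hyperparameter-Free Algorithm

In online convex optimization, a learner repeatedly chooses a point $w_t$ in a convex set $W$ and is then shown a convex loss $\ell_t$. After $T$ rounds, its *regret* against a point $u\in W$ is

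$$R_T(u)=\sum_{t=1}^T \ell_t(w_t)-\ell_t(u).$$

Regret of order $\sqrt T$ is unavoidable in the worst case, but logarithmic regret is possible on easier data. MetaGrad [3] adapts between these regimes, given bounds on the domain and the gradients. Cutkosky and Boahen [1] showed that FreeRexMomentum does so with no such input. Their main theorem controls the regret by a weighted variance of the iterates. Its proof imports six results from the analysis of FreeRex [2], including a technical stability lemma for an auxiliary sequence of "shadow" iterates, and then adds eight more.

Related guarantees have since been proved for other algorithms. The closest is the reduction of Cutkosky and Orabona [4], which combines a coin-betting learner, a reduction for constraints, and the averaging idea of [1]. Gradient truncation [5] removes its need for a Lipschitz bound. Asgari [6] and Yang et al. [7] instead lift the domain to a cone. The former assumes a known diameter, and the parameter-free algorithm of the latter uses rescaling, doubling and restarts. These methods have better logarithmic factors, but their analyses do not cover FreeRexMomentum.

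Here we analyze FreeRexMomentum directly. We need no auxiliary iterates, base learner, reduction or case analysis, and we quote no regret bound. The tools are Taylor's theorem, telescoping and the Cauchy–Schwarz inequality.

Section 2 explains the ideas and their sources. Section 3 states and proves the main theorem, and Section 4 derives the stochastic rate. Section 5 gives two examples that delimit what can be proved, and Section 6 lists open problems.

## 2 Overview of Approach

We work in the setting of [1]. The set $W$ is closed and convex, lies in a Hilbert space, contains $0$, and has diameter $B$. The subgradients $g_t\in\partial\ell_t(w_t)$ have norm at most $L_{\max}$. By convexity it suffices to bound $\sum_t g_t\cdot(w_t-u)$. We abbreviate $g_{1:t}=\sum_{s\le t}g_s$ and $\|g\|_{1:t}=\sum_{s\le t}\|g_s\|$.

Give the origin weight $1$ and each $w_s$ weight $\|g_s\|$. The total weight, mean and unnormalized variance are

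$$x_t=1+\|g\|_{1:t},\qquad \overline w_t=\frac1{x_t}\sum_{s\le t}\|g_s\|w_s,\qquad V_t=\|\overline w_t\|^2+\sum_{s\le t}\|g_s\|\|w_s-\overline w_t\|^2 .$$

Note that $\overline w_t\in W$. Expanding squares gives the bias-variance identity, also used in [1]: for every $u$,

$$\|u\|^2+\sum_{s\le t}\|g_s\|\|w_s-u\|^2=V_t+x_t\|u-\overline w_t\|^2. \tag{1}$$

FreeRexMomentum is Follow-the-Regularized-Leader (FTRL) with a regularizer centered at $\overline w_t$. The usual FTRL telescoping argument [8] leaves two costs in each round.

The first cost comes from the movement of the iterate. As in [2, 9], we pay for it with the growth of the regularizer. The cost is at most an affine function of the new iterate's distance from the old center. The growth is at least an affine function *with the same slope*, so the distance cancels. Unexpectedly large gradients are handled by the truncation of [5], which we use only in the analysis.

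The second cost comes from the movement of the center. The classical recursion for a running variance [10, 11], which also appears in [6], expresses this movement exactly in terms of $V_t-V_{t-1}$. One application of Cauchy–Schwarz then bounds the total.

## 3 FreeRexMomentum

Let $\phi(z)=(z+1)\log(z+1)-z$. Algorithm 1 is the algorithm of [1], with $\overline w_t$ as in Definition 26 there.

---

**Algorithm 1** FreeRexMomentum [1]

Start with $w_1=0$ and $L_0=a_0=\eta_0^{-2}=0$. For $t=1,\dots,T$, play $w_t$, observe $g_t$, and set

$$
\begin{aligned}
L_t&=\max(L_{t-1},\|g_t\|),\\
\eta_t^{-2}&=\max\big(\eta_{t-1}^{-2}+2\|g_t\|^2,\ L_t\|g_{1:t}\|\big),\\
a_t&=\max\big(a_{t-1},(L_t\eta_t)^{-2}\big),\\
w_{t+1}&=\operatorname*{argmin}_{w\in W}\ \Big[g_{1:t}\cdot w+\frac{\sqrt5}{a_t\eta_t}\phi(a_t\|w-\overline w_t\|)\Big].
\end{aligned}
$$

---

The algorithm stays at $0$ until it sees a nonzero gradient. Deleting those rounds does not change $\sum_t g_t\cdot(w_t-u)$ or increase our bounds, so we assume $g_1\ne0$.

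Write the objective in the last line as $F_t(w)=g_{1:t}\cdot w+f_t(\|w-\overline w_t\|)$, where

$$f_t(r)=\frac{\sqrt5}{a_t\eta_t}\phi(a_tr)=\frac{\sqrt5}{\eta_t}\int_0^r\log(1+a_ts)\,ds. \tag{2}$$

Induction on $t$ gives

$$2L_t^2\le\eta_t^{-2}\le2L_t\|g\|_{1:t}. \tag{3}$$

Consequently $a_T\le Q_T^*:=2\max_{t\le T}\|g\|_{1:t}/L_t\le2T$.

### 3.1 Regret Analysis

The analysis has three steps:

1. Bound the cost of one round by two easily summed terms and a multiple of $\|\overline w_t-\overline w_{t-1}\|$ (Lemma 3).
2. Bound the total movement of the center in terms of $V_T$ (Lemma 4).
3. Sum over rounds to get Theorem 1, and apply (1) to get Corollary 2.

**Theorem 1.** *Let $\Lambda=\log(Ba_T+1)$ and $\lambda=\min\{\log(x_T/x_1),\,1+\log T\}$. For every $u\in W$ and every $Q\ge a_T$, for instance $Q=Q_T^*$,*

$$\sum_{t=1}^Tg_t\cdot(w_t-u)\le\frac{\sqrt5}{Q\eta_T}\phi(Q\|u-\overline w_T\|)+8L_{\max}+L_{\max}B+4\Lambda\sqrt{L_{\max}V_T\lambda}. \tag{4}$$

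Since $4\sqrt\lambda\le\sqrt2\,(2+\lambda)$, this implies, term by term, the inequality of [1, Theorem 1]:

$$
\begin{aligned}
\sum_{t=1}^Tg_t\cdot(w_t-u)\le{}&\frac{\sqrt5}{Q\eta_T}\phi(Q\|u-\overline w_T\|)+405L_{\max}+2L_{\max}B+3\frac{L_{\max}\sqrt{2L_{\max}}}{\sqrt{1+L_1}}B\Lambda\\
&+\Lambda\Big(2+\log\frac{1+\|g\|_{1:T}}{1+\|g_1\|}\Big)\sqrt{2L_{\max}V_T}.
\end{aligned}\tag{5}
$$

Two details of the original statement need comment.

- In [1], $Q$ is $Q_T=2\|g\|_{1:T}/L_{\max}$, on the grounds that $a_T\le Q_T$. Whenever that inequality holds, Theorem 1 covers this choice. It can fail after a large jump in the gradient norm, and then (5) with $Q=Q_T$ can itself be false (Proposition 6). The running maximum $Q_T^*$ is always valid. The consequences drawn in [1] use only $Q\le2T$ and are unaffected.
- The logarithms in the last term of (5) stand outside the radical. This is their position in [1, Lemma 30], from which the theorem is deduced, and it matches the $\log^4T$ rate claimed there. If the radical is read as extending over them, the inequality is false (Proposition 7).

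**Corollary 2.** *Let $K=16L_{\max}(2+\log T)\log^2(2BT+1)$. For every $u\in W$,*

$$\sum_{t=1}^Tg_t\cdot(w_t-u)\le\sqrt{K\Big(\|u\|^2+\sum_{t=1}^T\|g_t\|\|w_t-u\|^2\Big)}+(8+B)L_{\max}.$$

This sharpens the leading term of [1, Corollary 2] by a factor of order $\sqrt{\log T}$. In particular, the worst-case regret is $\tilde O(\sqrt T)$.

### 3.2 Proof of Main Theorem

Set $F_0=0$ and

$$\delta_t=g_t\cdot w_t+F_{t-1}(w_t)-F_t(w_{t+1}),\qquad \Delta_t=\|\overline w_t-\overline w_{t-1}\|.$$

**Lemma 3.** *For $2\le t\le T$,*

$$\delta_t\le B(L_t-L_{t-1})+5L_{t-1}^2(\eta_{t-1}-\eta_t)+4\Lambda\sqrt{L_{t-1}x_{t-1}}\,\Delta_t.$$

*Proof.* Write $\eta,a,f$ for $\eta_{t-1},a_{t-1},f_{t-1}$, and put

$$\gamma=\min(\|g_t\|,L_{t-1}),\qquad d=\|w_{t+1}-w_t\|,\qquad \rho=\|w_{t+1}-\overline w_{t-1}\|,\qquad b=\rho+1/a.$$

By (3), $\eta\gamma\le1/\sqrt2$. Since $\|g_t\|=\gamma+L_t-L_{t-1}$ and $d\le B$, we have $g_t\cdot(w_t-w_{t+1})\le\gamma d+B(L_t-L_{t-1})$. Hence

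$$\delta_t\le B(L_t-L_{t-1})+\underbrace{\gamma d+F_{t-1}(w_t)-F_{t-1}(w_{t+1})}_{\text{stability}}-\underbrace{\big(f_t(\|w_{t+1}-\overline w_t\|)-f(\rho)\big)}_{\text{growth}}. \tag{6}$$

*Stability.* Let $r=\|w-\overline w_{t-1}\|$. The second derivative of $F_{t-1}$ at $w$, in a unit direction making angle $\vartheta$ with $w-\overline w_{t-1}$, is

$$f''(r)\cos^2\vartheta+\frac{f'(r)}r\sin^2\vartheta\ \ge\ f''(r)=\frac{\sqrt5}{\eta(r+1/a)}.$$

The inequality holds because $f'$ is concave and $f'(0)=0$. (At $r=0$ the second derivative is $f''(0)$.) On the segment from $w_t$ to $w_{t+1}$ we have $r+1/a\le b+d$. Since $w_t$ minimizes $F_{t-1}$ over $W$, the first-order term along this segment is nonnegative. Taylor's theorem and $\sqrt5/2\ge1$ therefore give

$$\text{stability}\le\gamma d-\frac{d^2}{\eta(b+d)}\le\frac{\eta\gamma bd-d^2/4}{\eta(b+d)}\le\frac{(\eta\gamma b)^2}{\eta(b+d)}\le\eta\gamma^2(\rho+1/a). \tag{7}$$

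The second step uses $\eta\gamma\le3/4$, and the third completes the square.

*Growth.* Let $\epsilon=\eta^2\gamma^2/2\le1/4$. The update rule gives $\eta_t^{-2}\ge(1+4\epsilon)\eta^{-2}$, so $\eta_t\le\eta/(1+\epsilon)$. As $a_t\ge a$, formula (2) shows that $f_t\ge(1+\epsilon)f$. By (2) and (3), the slope of $(1+\epsilon)f$ on $[0,B]$ is at most

$$\tfrac54\sqrt5\,\Lambda/\eta\le4\Lambda\sqrt{L_{t-1}x_{t-1}}=:M.$$

Moving the center by $\Delta_t$ therefore costs at most $M\Delta_t$, and

$$\text{growth}\ge\epsilon f(\rho)-M\Delta_t\ge\eta\gamma^2\frac{\phi(a\rho)}a-M\Delta_t\ge\eta\gamma^2(\rho-1/a)-M\Delta_t. \tag{8}$$

The last step uses $\min_{z\ge0}(\phi(z)-z)=2-e>-1$.

When we substitute (7) and (8) into (6), the distance $\rho$ cancels and leaves $2\eta\gamma^2/a$. Finally, $1/a\le\eta^2L_{t-1}^2$ and $\eta-\eta_t\ge\frac{\epsilon\eta}{1+\epsilon}\ge\frac45\epsilon\eta$, so

$$2\eta\gamma^2/a\le4\epsilon\eta L_{t-1}^2\le5L_{t-1}^2(\eta-\eta_t).\qquad\square$$

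**Lemma 4.** $\displaystyle\sum_{t=2}^T\sqrt{L_{t-1}x_{t-1}}\,\Delta_t\le\sqrt{L_{\max}V_T\lambda}$.

*Proof.* Identity (1) at time $t-1$ with $u=\overline w_t$ gives

$$V_t-V_{t-1}=x_{t-1}\Delta_t^2+\|g_t\|\|w_t-\overline w_t\|^2\ge0.$$

The definition of the mean gives $\|g_t\|\|w_t-\overline w_t\|=x_{t-1}\Delta_t$. Hence $\|g_t\|(V_t-V_{t-1})=x_tx_{t-1}\Delta_t^2$, and by Cauchy–Schwarz,

$$\sum_{t=2}^T\sqrt{L_{t-1}x_{t-1}}\,\Delta_t=\sum_{t=2}^T\sqrt{(V_t-V_{t-1})\frac{L_{t-1}\|g_t\|}{x_t}}\le\sqrt{V_T\sum_{t=2}^T\frac{L_{t-1}}{x_t}(x_t-x_{t-1})}.$$

The last sum is at most $\int_{x_1}^{x_T}\min(1,L_{\max}/s)\,ds\le L_{\max}\log(x_T/x_1)$. The integrand is nonincreasing and $x_T-x_1\le TL_{\max}$. So the integral is also at most the integral over $[0,TL_{\max}]$, which equals $L_{\max}(1+\log T)$. $\square$

*Proof of Theorem 1.* Telescoping, and using $F_T(w_{T+1})\le F_T(u)$, we get

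$$\sum_{t=1}^Tg_t\cdot(w_t-u)\le f_T(\|u-\overline w_T\|)+\sum_{t=1}^T\delta_t.$$

By (2), replacing $a_T$ with $Q$ can only increase $f_T$. We have $\delta_1\le g_1\cdot(w_1-w_2)\le BL_1$, and we apply Lemma 3 to the other rounds. The terms $B(L_t-L_{t-1})$, together with $BL_1$, total at most $BL_{\max}$. Summation by parts and $\eta_tL_t\le1/\sqrt2$ give

$$5\sum_{t=2}^TL_{t-1}^2(\eta_{t-1}-\eta_t)\le5\sum_{t=1}^T\eta_t(L_t^2-L_{t-1}^2)\le5\sqrt2\sum_{t=1}^T(L_t-L_{t-1})\le8L_{\max}.$$

Lemma 4 bounds the remaining terms. $\square$

*Proof of Corollary 2.* Take $Q=a_T$. By (2) and (3), the first term of (4) is at most $\Lambda\sqrt{10L_{\max}x_T}\,\|u-\overline w_T\|$. By Cauchy–Schwarz, the first and last terms together are at most

$$\Lambda\sqrt{L_{\max}(10+16\lambda)\big(x_T\|u-\overline w_T\|^2+V_T\big)}.$$

Now use (1), $\lambda\le1+\log T$ and $a_T\le2T$. $\square$

## 4 Logarithmic Regret for Stochastic Losses

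Let $w^\star\in W$ minimize the expected loss. Following [1], the gradients are *$\alpha$-acutely convex in expectation* if, conditionally on the past,

$$\mathbb E[g_t]\cdot(w_t-w^\star)\ge\alpha\,\mathbb E\big[\|g_t\|\|w_t-w^\star\|^2\big].$$

The self-bounding argument of [1, Theorem 7] now gives $O(\log^3T)$ regret.

**Theorem 5.** *Suppose this condition holds with $\alpha>0$, and $\|g_t\|\le L_{\max}$ almost surely. With $K$ as in Corollary 2,*

$$\mathbb E[R_T(w^\star)]\le K/\alpha+2\|w^\star\|\sqrt K+2(8+B)L_{\max}.$$

*Proof.* Let $X=\sum_tg_t\cdot(w_t-w^\star)$ and $Y=\sum_t\|g_t\|\|w_t-w^\star\|^2$. Corollary 2 and the AM–GM inequality give

$$X\le\|w^\star\|\sqrt K+\frac K{2\alpha}+\frac\alpha2Y+(8+B)L_{\max}.$$

Take expectations, use $\alpha\,\mathbb E[Y]\le\mathbb E[X]$, and rearrange. $\square$

## 5 Examples Limiting the Form of the Bound

Two one-dimensional examples justify the comments after Theorem 1. In both, the comparator minimizes the total loss. They are not used in the proofs above, and are verified in the appendix.

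**Proposition 6.** *With $Q=2\|g\|_{1:T}/L_{\max}$, the regret of Algorithm 1 can exceed the right side of (5) by an arbitrarily large factor.*

**Proposition 7.** *There are a bounded interval $W$, a point $u\in W$, and $1$-Lipschitz convex losses with $|g_t|=1$, such that $u$ minimizes the total loss for all large $T$ and Algorithm 1 satisfies*

$$R_T(u)=\Theta(\log^2T),\qquad \sum_{t\le T}(w_t-u)^2=O(\log T),\qquad |u-\overline w_T|=O(T^{-1/2}).$$

In the second example $a_T=Q_T=2T$, and $V_T=O(\log T)$ by (1). Moving the logarithms under the radical in (5), or in [1, Corollary 2], would thus give the false bound $O(\log^{3/2}T)$. Our Theorem 1 and Corollary 2 give $O(\log^2T)$, which is tight here.

## 6 Conclusions and Open Problems

The regret bound for FreeRexMomentum follows from one cancellation in each round and an exact recursion for the variance. Proposition 7 shows that the power of the logarithm in Corollary 2 cannot be lowered for this algorithm. That example is adversarial, so it leaves open whether $\log^3T$ is the true rate for acutely convex stochastic losses. We also do not know whether a variant in which $a_t$ may decrease can attain (5) with $Q=Q_T$.

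## A Proofs for the Examples

On an interval, $w_{t+1}$ is the projection onto $W$ of the unconstrained minimizer of $F_t$, which by (2) is

$$\overline w_t-\frac{\operatorname{sign}(g_{1:t})}{a_t}\Big(e^{\eta_t|g_{1:t}|/\sqrt5}-1\Big). \tag{9}$$

### A.1 Proof of Proposition 6

Let $W=[0,1]$, let $m$ be large, and put $n=\lceil e^{2\sqrt m}\rceil$ and $T=n+m$. Use linear losses with slope $1/n$ for $n$ rounds and then slope $-1$ for $m$ rounds. Then $L_{\max}=1$, $Q=2(m+1)$, and the best comparator is $u=1$.

The first phase gives $w_1=\dots=w_{n+1}=0$ and $a_n=2n$. For $t>n$ we have $a_t\ge2n$ and $\eta_t|g_{1:t}|\le\sqrt{|g_{1:t}|}\le\sqrt m$. So (9) gives $w_{t+1}\le\overline w_t+e^{-\sqrt m}$. Since $\overline w_t\le\max_{s\le t}w_s$, every iterate is at most $me^{-\sqrt m}$. The regret is therefore $m-1-o(1)$.

On the other hand, $V_T=o(1)$, $1/\eta_T=O(\sqrt m)$, $\Lambda=O(\sqrt m)$ and $\log(x_T/x_1)=O(\log m)$. The right side of (5) is thus $O(\sqrt m\log m)$. $\square$

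### A.2 Proof of Proposition 7

Let $h(t)=\sqrt{10t}\,\log(1+\sqrt t)$ and $\theta_t=-g_{1:t}$. Choose $g_t=-1$ if $\theta_{t-1}\le h(t)$, and $g_t=1$ otherwise. Since $h$ is positive and increasing, with increments tending to zero, we have $0\le\theta_t=h(t)+O(1)$. Also $\eta_t^{-2}=a_t=2t$ and $x_t=t+1$.

First run the update (9) without projection. It gives

$$w_{t+1}-\overline w_t=\tfrac12t^{-1/2}+O(t^{-1}),\qquad \overline w_{t+1}-\overline w_t=\frac{w_{t+1}-\overline w_t}{t+2}=\tfrac12t^{-3/2}+O(t^{-2}).$$

So $\overline w_t$ converges to some $u$, and

$$u-\overline w_t=t^{-1/2}+O(t^{-1}),\qquad u-w_t=\tfrac12t^{-1/2}+O(t^{-1}).$$

Let $W$ be a compact interval containing all the iterates, so that projection has no effect. This proves the last two estimates of the proposition. Summation by parts gives

$$\sum_{t\le T}g_t(w_t-u)=\sum_{t\le T}\frac{\theta_t-\theta_{t-1}}{2\sqrt t}+O(\log T)=\sum_{t<T}\frac{\theta_t}2\Big(\frac1{\sqrt t}-\frac1{\sqrt{t+1}}\Big)+O(\log T)=\Theta(\log^2T).$$

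Finally, set $\ell_t(w)=|w-u|$ when $g_t=-1$ and $w_t<u$, and $\ell_t(w)=g_t(w-u)$ otherwise. Then $g_t\in\partial\ell_t(w_t)$, and the sum above equals $R_T(u)$. The total loss has slope $-\theta_T\le0$ to the left of $u$. Since $w_t<u$ for all large $t$, it has slope $T-O(1)$ to the right. Hence $u$ minimizes it for all large $T$. $\square$
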